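\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\pf}{\noindent\textbf{Proof:}\ }
\newcommand{\eop}{\hfill$\Box$}
\title{\Large\bf A Cube-Root Law for Long-Horizon Spending\\ Under Risk Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the spending of a retiree whose dollar position in the stock market is capped. We solve the problem in the limit where the horizon $T$ is long and the discount, mortality and interest rates are of order $1/T$, with interest below the total discount rate and initial wealth at most of order $T^{1/3}$. The market may have crashes, regimes and uninsurable income, subject to boundedness, mixing and nondegeneracy conditions. The utility function is concave, has nonzero curvature at the sustainable spending rate, and has at most a power singularity at zero. The solution is universal. The retiree holds a buffer of order $T^{1/3}$, his spending fluctuates on the scale $T^{-1/3}$, and self-insurance costs an explicit lump sum proportional to the first zero of the Airy function. After rescaling, every asymptotically optimal plan follows the same consumption function, and wealth converges to the Ferrari--Spohn diffusion. With zero capacity, we obtain the rate and the limit law in the permanent income theorem for a consumer who cannot borrow.
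\end{abstract}

\section{Introduction}

A retiree has to turn risky returns into a steady living standard over a lifetime of unknown length. Tian and Zhu (2020) propose to protect him by a \emph{risk capacity constraint}: the dollar amount in the stock never exceeds a constant $L$. For power utility and a lognormal stock, they describe the optimal policy by a wealth threshold and a nonlinear differential equation. They interpret it as buffer-stock saving and argue that it shields the living standard from the market. Tian and Zhu (2022) extend the smoothness and threshold results to other utilities.

Three questions remain. How large is the buffer? How much living standard risk is left? What does this self-insurance cost? The differential equation does not display the answers, and it no longer applies when the market has crashes or regimes, or when mortality depends on age.

This paper answers these questions for a long horizon. Let $m$ be the largest expected income per unit of time that the capacity permits, and $s^2$ the long-run variance rate of that income. Let $A$ be the absolute risk aversion at the spending rate $m$. At age $t$, define
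\begin{equation}\label{eq:intro}
\ell_t=\left(\frac{As^4}{2\,(\text{impatience}+\text{mortality}-\text{interest})}\right)^{1/3}.
\end{equation}
We let the three rates in (\ref{eq:intro}) tend to zero in proportion. Under the assumptions of Section 2, every asymptotically optimal plan satisfies, in a sense made precise in Section 4,
\[
c_t\approx m-\frac{s^2}{\ell_t}\,\frac{\Ai'(W_t/\ell_t-a)}{\Ai(W_t/\ell_t-a)} .
\]
Here $\Ai$ is the Airy function and $-a=-2.3381\ldots$ is its largest zero. We also obtain the value function, the distribution of wealth and the wealth process in this limit. The market need not be Markovian or complete, and no Bellman equation is used.

The solution gives several insights for retirement investment.

First, it is \emph{universal}. The market enters only through $m$ and $s^2$, and the utility function only through $A$. Skewness and prudence have no effect at leading order. The limiting consumption function is strictly concave for every utility that we allow. In finite problems, concavity is tied to hyperbolic absolute risk aversion (Carroll and Kimball 1996; Toda 2021).

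Second, one number measures the cost of self-insurance. With constant rates and zero interest, it is the lump sum $a\ell_t$. One third of it is due to fluctuations in spending and two thirds to carrying the buffer. Leaving capacity unused contributes nothing at leading order.

Third, the buffer and the living standard risk obey a sharp trade-off that involves no utility function. For plans on the scale of (\ref{eq:intro}), mean wealth times the root-mean-square deviation of spending from $m$ is asymptotically at least $1.376\,s^2$.

Fourth, the case $L=0$ is the income fluctuation problem. Yaari (1976), Schechtman (1976) and Bewley (1977) show that a patient, long-lived consumer smooths consumption almost perfectly. Our results give the rate, the constant and the limit law for this permanent income theorem. We know of no earlier result of this kind in the buffer-stock literature, for which see Deaton (1991), Carroll (1997) and Achdou et al.\ (2022).

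Long horizons under leverage constraints are studied by Grossman and Vila (1992). Turnpike theorems without constraints are given by Guasoni et al.\ (2014) and, with consumption, by Bian and Zheng (2018). Those limits depend on the utility function at extreme levels, whereas ours depends on it at one finite level.

Several ingredients come from other fields. An inverse-square trade-off between a buffer and a convex cost appears in Berry and Gallager (2002). Kim and Randhawa (2018) obtain a cube-root loss and a related drift control problem for pricing in large queues. The link between state-constrained control and a Dirichlet eigenvalue is in Lasry and Lions (1989). The limiting diffusion was found by Ferrari and Spohn (2005); see Ioffe, Shlosman and Velenik (2015) for its universality among tilted random walks. Our lower bound uses occupation measures, as in Cai, Rosenbaum and Tankov (2017), and our upper bound uses perturbed Lyapunov functions, as in Kushner (1984). The main work here is to show that a general consumption and portfolio problem has this limit. In particular, the retiree can reduce his exposure when he is poor, and we must show that this option does not change the constant.

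The paper proceeds as follows. Section 2 presents the model. Section 3 characterizes the value function, and Section 4 the optimal plans. Section 5 gives applications, and Section 6 concludes. Proofs are in Appendix A, and facts about the Airy function are in Appendix B.

\section{An Optimal Portfolio Choice Problem}

\subsection{Investment opportunities}

Let $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfy the usual conditions. A large parameter $T$ measures the horizon. The bond pays interest at the rate $r/T$, where $r\ge0$. The excess return of the stock is
\[
\mu_t\,dt+dM_t .
\]
The risk premium $\mu$ is bounded and predictable. The process $M$ is a martingale with $M_0=0$ and bounded jumps, and $d\langle M\rangle_t=\sigma_t^2dt$ with $\sigma$ bounded. The retiree also receives a bounded predictable income $y_t\ge0$, which may be zero. None of $\mu$, $M$ and $y$ depends on $T$.

\subsection{Risk capacity constraint}

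Fix $L\ge0$. A \emph{plan} consists of a predictable position $X_t\in[0,L]$ and a progressively measurable, locally integrable consumption rate $c_t\ge0$, such that wealth
\[
dW_t=\left(\frac rT W_t+y_t-c_t\right)dt+X_t(\mu_t\,dt+dM_t)
\]
stays nonnegative. Expected income is largest for the position $\bar X_t=L1_{\{\mu_t>0\}}$. The cumulative income from this position is
\[
G_t=\int_0^t g_{t'}\,dt'+\int_0^t\bar X\,dM,\qquad g_t=y_t+L\mu_t^+ .
\]

\noindent\emph{Assumption A.}
\begin{enumerate}
\item[(1)] There are a constant $m>0$ and a bounded adapted c\`adl\`ag process $H$ such that $N_t=G_t-mt+H_t-H_0$ is a martingale, and $d\langle N\rangle_t=v_tdt$ with $v$ bounded.
\item[(2)] There is a constant $s>0$ such that
$\varepsilon_n:=\sup_{t\ge0}E\big|\frac1n\int_t^{t+n}v_{t'}dt'-s^2\big|\to0$ as $n\to\infty$.
\item[(3)] Either $L=0$, or $\lim_{\eta\downarrow0}\limsup_{t\to\infty}P(|\mu_t|\le\eta)=0$.
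\end{enumerate}

Condition (1) says that forecasts of cumulative future income differ from the trend by a bounded amount $H_t$. Condition (2) holds whenever $v$ is stationary and ergodic with positive mean. In the model of Tian and Zhu (2020), $H=0$, $m=\mu L$ and $s=\sigma L$.

For a richer example, let the income, a nonzero risk premium, the volatility and the finite intensity of bounded crashes depend on an irreducible finite-state Markov chain. Then $H_t$ is a function of the current state, given by the Poisson equation for $g-m$. Assumption A holds with $m=\lim EG_t/t$ and $s^2=\lim\mathrm{Var}(G_t)/t$, provided these limits are positive.

\subsection{Investor}

At age $t$, the retiree's impatience and mortality rates add up to $\delta(t/T)/T$. Put
\[
h=\delta-r,\qquad D(\theta)=\exp\Big(-\int_0^\theta\delta\Big),\qquad \bar D=\int_0^\infty D(\theta)\,d\theta .
\]

\noindent\emph{Assumption B.}
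\begin{enumerate}
\item[(1)] The function $\delta$ is continuous and bounded, and $\inf h>0$.
\item[(2)] The utility $u:(0,\infty)\to\mathbb R$ is nondecreasing and concave, and we set $u(0)=u(0+)$. It is $C^2$ near $m$, with $u'(m)>0>u''(m)$. For some $p\ge1$ and $C$, we have $u(c)\ge-Cc^{-p}$ on $(0,1]$.
\item[(3)] The initial wealth is deterministic, and $C^{-1}\le W_0\le CT^{1/3}$ for some $C$.
\end{enumerate}

Power, logarithmic and exponential utilities are all included. We impose Assumptions A and B throughout, and write $A=-u''(m)/u'(m)$.

\subsection{An optimal portfolio choice problem}

The problem is
\[
V_T(W_0)=\sup_{(c,X)}U_T(c,X),\qquad U_T(c,X)=E\int_0^\infty D(t/T)\,u(c_t)\,dt .
\]
A family of plans indexed by $T$ is \emph{asymptotically optimal} if $U_T\ge V_T-o(T^{1/3})$. Optimal plans, when they exist, form such a family.

Let $\theta$ be independent of the market, with density $D/\bar D$, and let $\tau=T\theta$. For a process $f$, write $E_T[f]=E[f_\tau]$. Thus $\tau$ is a typical date, weighted as the retiree weights it. If discounting is due to mortality alone, $\tau$ is the age of a random member of a stationary population. Inside $E_T$, the symbol $h$ stands for $h(\theta)$.

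\section{Characterization of the value function}

We first separate three ways in which the retiree loses utility. Define
\[
\Lambda(c)=c-m-\frac{u(c)-u(m)}{u'(m)}\ge0,\qquad I_t=\mu_t(\bar X_t-X_t)=|\mu_t|\,|\bar X_t-X_t| .
\]

\begin{Prop}\label{pr:loss}
For every plan,
\[
U_T(c,X)=u(m)T\bar D+u'(m)\Big\{W_0-T\bar D\,E_T\Big[\Lambda(c)+I+\frac hTW\Big]+e\Big\},
\]
where $|e|\le2\|H\|_\infty$.
\end{Prop}

\pf See Appendix A. \eop

The first term is the utility of a sure income $m$. The three losses come from uneven spending, from unused capacity, and from carrying wealth that earns less than the discount rate. Define
\[
\ell=\Big(\frac{As^4T}{2}\Big)^{1/3},\qquad \ell_t=\ell\,h(t/T)^{-1/3},\qquad
W^\dagger=a\,\ell\int_0^\infty D(\theta)h(\theta)^{2/3}d\theta .
\]

\begin{Prop}\label{pr:value}
As $T\to\infty$,
\[
V_T(W_0)=u(m)T\bar D+u'(m)\,(W_0-W^\dagger)+o(T^{1/3}).
\]
\end{Prop}

\pf See Appendix A. \eop

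To leading order, $W^\dagger$ is the wealth that a retiree needs in order to be as well off managing the risk himself as he would be with a sure lifetime income $m$.

The exponent has a simple explanation. A buffer of size $w$ costs an amount of order $w/T$ per unit of time. To keep it from running out, spending must respond by an amount of order $s^2/w$, which costs an amount of order $As^4/w^2$. The two costs balance when $w$ is of order $\ell$.

\section{Characterization of the optimal plans}

For $x>0$, let
\[
\psi(x)=\frac{\Ai(x-a)}{\Ai'(-a)},\qquad \beta(x)=-\frac{\psi'(x)}{\psi(x)} .
\]
By Appendix B, $\psi^2$ is a probability density and $\beta$ is strictly increasing and strictly concave.

\subsection{Optimal strategy}

\begin{Prop}\label{pr:policy}
Every asymptotically optimal family has the following properties as $T\to\infty$.
\begin{enumerate}
\item[(a)] The ratio $W_\tau/\ell_\tau$ converges in law to the density $\psi^2$, and is independent of $\theta$ in the limit. Its mean converges to $2a/3$.
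\item[(b)] In probability,
\[
\frac{\ell_\tau}{s^2}\,(c_\tau-m)-\beta\Big(\frac{W_\tau}{\ell_\tau}\Big)\longrightarrow0 .
\]
\item[(c)] $E_T|X-\bar X|\to0$. The losses $T\bar D\,E_T[\Lambda(c)]$, $T\bar D\,E_T[I]$ and $\bar D\,E_T[hW]$, divided by $W^\dagger$, converge to $1/3$, $0$ and $2/3$.
\end{enumerate}
\end{Prop}

\pf See Appendix A. \eop

The retiree saves below the wealth $1.319\,\ell_t$, where $\beta$ vanishes, and dissaves above it. To leading order, his spending depends on the state of the market only through his wealth.

\subsection{Wealth process}

The Ferrari--Spohn diffusion is the stationary solution on $(0,\infty)$ of
\begin{equation}\label{eq:FS}
dY_\xi=-\beta(Y_\xi)\,d\xi+dB_\xi ,
\end{equation}
where $B$ is a Brownian motion.

\begin{Prop}\label{pr:process}
For every asymptotically optimal family, the process $\big(W_{\tau+\xi\ell_\tau^2/s^2}/\ell_\tau\big)_{\xi\ge0}$ converges in law, in the Skorokhod space, to the Ferrari--Spohn diffusion.
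\end{Prop}

\pf See Appendix A. \eop

The buffer therefore absorbs a market shock over a time of order $T^{2/3}$, which is short compared with a lifetime. This is why $\ell_t$ depends only on the current mortality rate.

\section{Applications to optimal retirement portfolio}

\subsection{The lognormal market}

Consider Problem (A) of Tian and Zhu (2020). Here $y=r=0$, the coefficients $\mu,\sigma>0$ are constant, $L>0$, and relative risk aversion is a constant $R$. The discount rate is a constant $\delta_0$, so we take $\delta\equiv1$ and $T=1/\delta_0$. With $\kappa=\mu^2/(2\sigma^2)$,
\[
\ell=\frac{\sigma^2L}{\mu}\Big(\frac{R\kappa}{\delta_0}\Big)^{1/3},\qquad W^\dagger=a\ell .
\]
Their optimal consumption rate is a nondecreasing function of wealth. For such rules, the convergence is locally uniform.

\begin{Cor}\label{co:uniform}
In this market, let an asymptotically optimal family satisfy $c_t=C_{\delta_0}(W_t)$ with $C_{\delta_0}$ nondecreasing. Then, as $\delta_0\to0$ and locally uniformly in $x>0$,
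\[
\frac{C_{\delta_0}(\ell x)}{\mu L}=1+\Big(\frac{\delta_0}{R\kappa}\Big)^{1/3}\big(\beta(x)+o(1)\big).
\]
\end{Cor}

The leverage constraint $X_t\le bW_t$ behaves very differently. For $R>1$ and $0<b<\mu/(R\sigma^2)$, optimal consumption is a geometric Brownian motion with volatility $b\sigma$ (Tian and Zhu 2020, Proposition 8). At ages of order $T$, its logarithm has a standard deviation of order $T^{1/2}$. Under the risk capacity constraint, it fluctuates on the scale $T^{-1/3}$. The price of this stability is that spending does not grow.

\subsection{Inheritance wealth}

Let $\lambda(t/T)/T$ be the mortality rate, with $0\le\lambda\le\delta$. A bequest utility $u_B$ adds the term $E\int_0^\infty D(t/T)\lambda(t/T)T^{-1}u_B(W_t)\,dt$ to $U_T$.

\begin{Cor}\label{co:bequest}
Suppose that $u_B$ is nondecreasing, $u_B(w)=o(w)$ as $w\to\infty$, and $u_B(w)\ge-Cw^{-p}$ on $(0,1]$. Then Propositions \ref{pr:value}--\ref{pr:process} hold without change.
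\end{Cor}

\subsection{Implications}

The next result concerns plans that need not be optimal for any utility function.

\begin{Cor}\label{co:frontier}
Let a family of plans satisfy $E_T[W]=O(T^{1/3})$ and $E_T[(c-m)^2+I]=O(T^{-2/3})$. Then
\[
\liminf_{T\to\infty}\ E_T[W]^2\;E_T[(c-m)^2]\ \ge\ \frac{4a^3}{27}\,s^4 .
\]
For constant $\delta$, the constant cannot be improved.
\end{Cor}

On this scale, a retiree who wants to halve the fluctuation of his living standard must double his buffer.

Next let $L=0$, let $y$ be a nonconstant function of an irreducible finite-state Markov chain, and let the discount and interest rates be constants $\delta_0>r_0\ge0$. If they tend to zero in fixed proportion, Proposition \ref{pr:policy} gives
\[
E_T[W]\sim\frac{2a}{3}\left(\frac{As^4}{2(\delta_0-r_0)}\right)^{1/3}.
\]
Precautionary wealth thus grows as the $2/3$ power of the long-run variance of income, and as the $-1/3$ power of the cost of carrying it. The sign of $u'''$ is irrelevant.

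These are limit theorems, and we prove no rate for the error terms. In the lognormal market, the small parameter is $\delta_0/\kappa$. It is of order one in the calibration of Tian and Zhu (2020), and we make no claim about accuracy there.

\section{Conclusion}

Under a risk capacity constraint and Assumptions A and B, the long-horizon consumption and portfolio problem has one explicit solution for all markets and utilities. The retiree uses his capacity almost fully and holds a buffer of order $T^{1/3}$. His spending follows the logarithmic derivative of the Airy function and fluctuates on the scale $T^{-1/3}$. The same law describes a patient consumer with risky income who cannot borrow.

\renewcommand{\theequation}{A-\arabic{equation}}\setcounter{equation}{0}
\section*{Appendix A. Proofs}

The letter $C$ denotes constants that do not depend on $T$. Note that $T=2\ell^3/(As^4)$.

\noindent{\bf Proof of Proposition \ref{pr:loss}.}

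Since $c\ge0$ and $W\ge0$, we have $0\le EW_t\le e^{rt/T}(W_0+Ct)$. By Assumption B(1), $D(t/T)EW_t$ decays exponentially. The product rule for $D(t/T)W_t$ gives
\[
E\int_0^\infty D(t/T)\,c_t\,dt=W_0+E\int_0^\infty D(t/T)\Big(g_t-I_t-\frac{h(t/T)}TW_t\Big)dt<\infty .
\]
In particular, $U_T$ is well defined in $[-\infty,\infty)$. Assumption A(1) gives
\begin{equation}\label{eq:H}
dH_t=(m-g_t)\,dt+d\tilde H_t,\qquad \tilde H=N-\int\bar X\,dM,\qquad d\langle\tilde H\rangle_t\le C\,dt .
\end{equation}
Hence
\[
e:=E\int_0^\infty D(t/T)(g_t-m)\,dt=EH_0-E\int_0^\infty D(t/T)\frac{\delta(t/T)}TH_t\,dt
\]
satisfies $|e|\le2\|H\|_\infty$. Now substitute $u(c)=u(m)+u'(m)(c-m-\Lambda(c))$. \eop

We rescale the variables and the losses:
\[
x_t=\frac{W_t}{\ell},\qquad z_t=\frac{\ell}{s^2}(c_t-m),\qquad
\Lambda_T(z)=\frac T\ell\,\Lambda\Big(m+\frac{s^2z}{\ell}\Big),
\]
\[
J_T=E_T\Big[\Lambda_T(z)+\frac T\ell I+hx\Big],\qquad J^*=a\,E[h(\theta)^{2/3}] .
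\]
The total loss in Proposition \ref{pr:loss} is $\bar D\ell J_T$, and $W^\dagger=\bar D\ell J^*$. The function $\Lambda$ is convex, with $\Lambda(m)=\Lambda'(m)=0$ and $\Lambda''(m)=A$. Therefore
\begin{equation}\label{eq:Lam}
\Lambda_T(z)\to z^2\ \text{locally uniformly},\qquad \Lambda_T(z)\ge C^{-1}\min(z^2,\ell|z|).
\end{equation}
Let $\pi_T$ be the law of $(\theta,x_\tau,z_\tau)$.

\begin{lem}\label{le:limit}
Along a sequence $T\to\infty$, suppose that $E_T[x]\le C$, $E_T[I]\le C\ell^{-2}$, and $z_\tau$ is uniformly integrable. Then $E_T|X-\bar X|\to0$ and $(\pi_T)$ is tight. For every limit point $\pi$ and almost every $\theta$, the conditional law $\pi_\theta$ of $(x,z)$ satisfies
\begin{equation}\label{eq:stat}
\int\Big(\frac12f''(x)-zf'(x)\Big)d\pi_\theta=0\qquad\text{for all }f\in C_c^\infty(\mathbb R).
\end{equation}
The hypotheses hold whenever $J_T$ is bounded.
\end{lem}

\pf The last statement follows from (\ref{eq:Lam}) and $\inf h>0$. Tightness is immediate.

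{\bf Step 1.} For $\eta>0$, we have $E_T|X-\bar X|\le\eta^{-1}E_T[I]+LP(|\mu_\tau|\le\eta)$. By Assumption A(3), $E_T|X-\bar X|\to0$. Put $\hat W=W+H$ and $\hat N=N+\int(X-\bar X)\,dM$. Then
\begin{equation}\label{eq:hat}
d\hat W_t=\Big(m-c_t-I_t+\frac rTW_t\Big)dt+d\hat N_t .
\end{equation}
The martingale $\hat N$ has bounded jumps. By the Kunita--Watanabe inequality, $d\langle\hat N\rangle_t=\hat v_tdt$ with $|\hat v-v|\le C|X-\bar X|$.

{\bf Step 2.} Take $f\in C_c^\infty(\mathbb R)$ and $\varphi\in C_c^\infty(0,\infty)$. Let $\omega(t)=\varphi(t/T)D(t/T)$ and $\hat x=\hat W/\ell$. Apply It\^o's formula to $\omega(t)f(\hat x_t)$. The third-order remainder from the jumps is at most $C\ell^{-3}|\omega|\,d[\hat N]$. Taking expectations gives
\[
E\int_0^\infty\omega(t)\Big\{\frac{f'(\hat x_t)}{\ell}\Big(m-c_t-I_t+\frac rTW_t\Big)+\frac{f''(\hat x_t)\hat v_t}{2\ell^2}\Big\}dt=O(1+T\ell^{-3})=O(1).
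\]
Divide by $T\bar Ds^2/\ell^2$, which is of order $\ell$. The terms in $I$ and $rW/T$ then contribute $O(1/\ell)$. By Step 1,
\begin{equation}\label{eq:ito}
E_T\Big[\varphi(\theta)\Big(\frac{v}{2s^2}f''(\hat x)-zf'(\hat x)\Big)\Big]\to0 .
\end{equation}

{\bf Step 3.} We replace $v$ by $s^2$. The process $\Psi_t=\omega(t)f''(\hat x_t)$ is bounded and vanishes for $t\ge\Theta T$, for some constant $\Theta$. Fix $n\ge1$. For $jn\le t\le(j+1)n$, equation (\ref{eq:hat}) gives
\[
E|\Psi_t-\Psi_{jn}|\le\frac{Cn}{T}+\frac C\ell\Big(\sqrt n+E\int_{jn}^{(j+1)n}\Big(1+c_{t'}+\frac{W_{t'}}T\Big)dt'\Big).
\]
The hypotheses bound $E_T[c+W/T]$, and $D$ is bounded below on $[0,\Theta+1]$. So for large $T$, the last expectations sum to at most $CT$ over $j\le\Theta T/n$. Freezing $\Psi$ on each block and using Assumption A(2), we get
\[
\Big|\frac1T\,E\int_0^\infty\Psi_t(v_t-s^2)\,dt\Big|\le C\varepsilon_n+\frac{Cn}{\ell}.
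\]
Let $T\to\infty$ and then $n\to\infty$. Thus (\ref{eq:ito}) holds with $v$ replaced by $s^2$.

Finally, $|\hat x-x|\le C/\ell$ and $z_\tau$ is uniformly integrable. Hence $\int\varphi(\theta)(\frac12f''-zf')\,d\pi=0$. Since $\varphi$ is arbitrary and a countable family of functions $f$ suffices, (\ref{eq:stat}) follows. \eop

\begin{lem}\label{le:airy}
Let $\nu$ be a probability law on $\{(x,z):x\ge0\}$ that satisfies (\ref{eq:stat}) and $\int(z^2+x)\,d\nu<\infty$. Let $\bar z(x)$ be the conditional mean of $z$. Then $x$ has a density $\rho\in W^{1,1}(\mathbb R)$, and $\rho'=-2\bar z\rho$. For every constant $h>0$,
\[
\int(z^2+hx)\,d\nu\ge a\,h^{2/3}.
\]
Equality holds only if $\rho(x)=h^{1/3}\psi(h^{1/3}x)^2$ and $z=h^{1/3}\beta(h^{1/3}x)$ almost surely.
\end{lem}

\pf Let $\rho$ denote the law of $x$. By (\ref{eq:stat}), the distribution $\frac12\rho'+\bar z\rho$ is a constant. Test it against $\phi(\cdot/n)$, where $\phi\in C_c^\infty$ has integral one. The result stays bounded as $n\to\infty$, so the constant is zero. Hence $\rho'$ is a finite measure and $\rho$ is a function. Then $\rho'=-2\bar z\rho\in L^1$, so $\rho$ is continuous, and it vanishes on $(-\infty,0]$.

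For $\eta>0$, the squared derivative of $\sqrt{\rho+\eta}$ is at most $\bar z^2\rho$. Thus $w=\sqrt\rho$ belongs to $H_0^1(0,\infty)$, and
\[
\int(z^2+hx)\,d\nu\ge\int(z-\bar z)^2d\nu+\int_0^\infty(w'^2+hxw^2)\,dx .
\]
Rescale $x$ by $h^{1/3}$ and apply (\ref{eq:ground}), including its equality case. \eop

Lemma \ref{le:airy} shows why reducing exposure does not help the retiree at leading order. The limiting density must vanish at zero wealth, exactly as if the exposure were fixed.

\begin{lem}\label{le:build}
For every $\epsilon>0$, there are plans with $\limsup_{T\to\infty}J_T\le(a+\epsilon)E[h(\theta)^{2/3}]$.
\end{lem}

\pf The plan saves more aggressively than the Airy rule at low wealth. At very low wealth, it also scales the position down. In this proof, $C$ may depend on $\epsilon$.

{\bf Step 1: the plan.} Let $k\ge1$ be a constant, to be fixed in Step 2. Choose a smooth positive function $\psi_\epsilon$ on $(0,\infty)$ with
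\[
\int\psi_\epsilon^2=1,\qquad \int(\psi_\epsilon'^2+x\psi_\epsilon^2)\le a+\epsilon,
\]
which is a multiple of $x^k$ near $0$ and a multiple of $e^{-x}$ near infinity. To obtain it, approximate $\psi$ in the norm of (\ref{eq:ground}) by a nonnegative function in $C_c^\infty(0,\infty)$. Then add a small multiple of a positive function with the required ends, and normalize. The function $\beta_\epsilon=-\psi_\epsilon'/\psi_\epsilon$ equals $-k/x$ near $0$ and $1$ near infinity.

Fix a smooth nondecreasing function $\zeta_0(w)\ge\max(1,w)$ that equals $1$ for $w\le1/2$ and $w$ for $w\ge2$. Choose a constant
\[
w_1\ge\max\big\{1,\ 2ks^2/m,\ 2\|\Delta G\|_\infty,\ 2(p+3)\|H\|_\infty\big\},
\]
and set
\[
\zeta(w)=w_1\zeta_0(w/w_1),\qquad \chi(w)=\frac{w^+}{\zeta(w)}\le1,\qquad
\gamma_t(w)=m+\frac{s^2}{\ell_t}\beta_\epsilon\Big(\frac{\zeta(w)}{\ell_t}\Big).
\]
There is $\eta\in(0,1)$ such that, for all large $T$,
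\begin{equation}\label{eq:zones}
\begin{aligned}
\gamma_t(w)-m&=-ks^2/\zeta(w)&&\text{for }w\le\eta\ell,\\
|\gamma_t(w)-m|&\le C/\ell&&\text{for }w\ge\eta\ell,\\
\gamma_t(w)-m&\ge1/(C\ell)&&\text{for }w\ge\ell/\eta .
\end{aligned}
\end{equation}
In particular, $m/2\le\gamma\le2m$ for large $T$. The plan is
\[
X_t=\chi(W_{t-})\bar X_t,\qquad c_t=\frac rTW_t+(1-\chi(W_t))\,y_t+\chi(W_t)\gamma_t(W_t).
\]
Its wealth solves $dW_t=\chi(W_{t-})\,(dG_t-\gamma_t(W_t)\,dt)$. The coefficients are bounded and Lipschitz, so there is a unique solution. It is a stochastic exponential with $W_t/W_{t-}\in[1/2,3/2]$, and hence it is positive.

{\bf Step 2: a drift estimate.} For $q\in\{-p,-1,3\}$, let
\[
F(w)=\frac{qw^q}{\zeta(w)},\qquad \Phi_t=W_t^q+F(W_t)H_t .
\]
By the choice of $w_1$, we have $\frac12W^q\le\Phi\le2W^q$. For $j\le2$, the derivative $F^{(j)}(w)$ is bounded by a constant times $w^{q-j}/\zeta(w)$, and this constant does not depend on $w_1$. A jump changes $W$ and $\zeta(W)$ by a bounded factor, and the martingale part of $W$ has bracket $\chi^2\bar X^2\sigma^2dt$. It\^o's formula and (\ref{eq:H}) therefore give the following drifts:
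\begin{itemize}
\item $W^q$ has drift $F(W)(g-\gamma)+O(W^q/\zeta^2)$;
\item $\int F(W_-)\,dH$ has drift $F(W)(m-g)$;
\item $\int H_-\,dF(W)$ has drift $O(W^q/\zeta^2)$;
\item $[F(W),H]$ has drift $O(W^q/\zeta^2)$, by the Kunita--Watanabe inequality.
\end{itemize}
The terms in $g$ cancel. So $\Phi$ is a local martingale plus $\int d_t\,dt$, where
\begin{equation}\label{eq:drift}
d_t\le\frac{qW^q(m-\gamma)}{\zeta}+C_1\frac{W^q}{\zeta^2}.
\end{equation}
The constant $C_1$ depends only on $p$, $L$ and the market, and not on $k$, $w_1$, $\epsilon$ or $T$. We now fix $k$ so that $ks^2\ge C_1+1$.

{\bf Step 3: moment bounds.} By (\ref{eq:zones}) and (\ref{eq:drift}), for all values of $W$,
\[
d_t\le-\frac{W^q}{\zeta^2}+C\ell^{q-2}\quad(q=-p,-1),\qquad
d_t\le-\frac{W^2}{C\ell}+C\ell\quad(q=3).
\]
Apply the product rule to $D(t/T)\Phi_t$ and localize. Since $\Phi\ge0$ and $D$ decreases, Assumption B(3) gives
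\begin{equation}\label{eq:mom}
E_T\Big[\frac{W^{-p}+W^{-1}}{\zeta(W)^2}\Big]\le C\ell^{-3},\qquad E_T[x^2]\le C .
\end{equation}

{\bf Step 4: the cost.} On $\{W\le2w_1\}$, we have $\zeta\le2w_1$ and $W/C\le c\le C$. Hence $\Lambda(c)+I+(c-m)^2\le CW^{-p}$ there. By (\ref{eq:mom}), this event has probability $O(\ell^{-3})$, and it contributes $O(1/\ell)$ to $J_T$ and to $E_T[z^2]$.

On $\{W>2w_1\}$, we have $\chi=1$, $I=0$ and $c\ge m/2$. Thus $\Lambda_T(z)\le Cz^2$ and
\[
z=h^{1/3}\beta_\epsilon(h^{1/3}x)+O(x/\ell),\qquad z^2\le C(1+x^{-2}+x^2/\ell^2).
\]
By (\ref{eq:mom}), $E_T[x^{-3};W>2w_1]\le C$ and $E_T[x^2]\le C$. So $x$, $z^2$ and $\Lambda_T(z)$ are uniformly integrable on this event, and $J_T$ is bounded.

Let $\pi$ be a limit point of $\pi_T$. Lemmas \ref{le:limit} and \ref{le:airy} apply, so $x>0$ almost surely under $\pi$. Consequently $z=h^{1/3}\beta_\epsilon(h^{1/3}x)$. The equation $\rho'=-2\bar z\rho$ then shows that, given $\theta$, the density of $x$ is $h^{1/3}\psi_\epsilon(h^{1/3}x)^2$. By uniform integrability,
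\[
J_T\to\int(z^2+hx)\,d\pi=E[h(\theta)^{2/3}]\int_0^\infty(\psi_\epsilon'^2+x\psi_\epsilon^2)\,dx .
\]
The moments $E_T[x]$ and $E_T[z^2]$ also converge to those of $\pi$. \eop

\noindent{\bf Proof of Propositions \ref{pr:value} and \ref{pr:policy}.}

Take plans along a sequence on which $J_T$ is bounded and $\pi_T\to\pi$. By (\ref{eq:Lam}) and lower semicontinuity,
\begin{equation}\label{eq:lsc}
\liminf E_T[\Lambda_T(z)]\ge\int z^2d\pi,\qquad \liminf E_T[hx]\ge\int hx\,d\pi .
\end{equation}
Lemmas \ref{le:limit} and \ref{le:airy} give $\liminf J_T\ge\int(z^2+hx)\,d\pi\ge J^*$. Together with Lemma \ref{le:build}, this shows that the infimum of $J_T$ over all plans converges to $J^*$. Proposition \ref{pr:value} now follows from Proposition \ref{pr:loss}.

An asymptotically optimal family has $J_T\to J^*$. For every limit point, equality therefore holds in Lemma \ref{le:airy} for almost every $\theta$. Hence $\pi_T$ converges to the law $\pi^*$ under which, given $\theta$, the variable $h^{1/3}x$ has density $\psi^2$ and
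\[
z=\beta_\theta(x):=h(\theta)^{1/3}\beta\big(h(\theta)^{1/3}x\big).
\]
This proves the convergence in law in (a), and it proves (b).

By (\ref{eq:virial}), the two integrals in (\ref{eq:lsc}) equal $J^*/3$ and $2J^*/3$. Since $J_T\to J^*$, both lower bounds are limits, and $(T/\ell)E_T[I]\to0$. With Lemma \ref{le:limit}, this proves (c). It also shows that $x_\tau$ is uniformly integrable, which gives the mean in (a). \eop

\noindent{\bf Proof of Proposition \ref{pr:process}.}

Put $\tau_\xi=\tau+\xi\ell^2/s^2$ and $Y^T_\xi=x_{\tau_\xi}$, with $\xi$ in a bounded interval. Since $\delta$ is bounded and $\ell^2/T\to0$, the density of $\tau_\xi$ is at most $1+o(1)$ times that of $\tau$. So $(\theta,Y^T_\xi,z_{\tau_\xi})$ converges in law to $\pi^*$. The variables $z_{\tau_\xi}$ are uniformly integrable in both $T$ and $\xi$. By (\ref{eq:hat}),
\[
Y^T_\xi=Y^T_0-\int_0^\xi z_{\tau_{\xi'}}\,d\xi'+B^T_\xi+e^T_\xi,\qquad
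B^T_\xi=\frac{\hat N_{\tau_\xi}-\hat N_\tau}{\ell},
\]
where
\[
E\sup_\xi|e^T_\xi|\le C\Big(\frac1\ell+\ell\,E_T[I]+\frac{\ell^2}TE_T[x]\Big)\to0 .
\]

Given $\tau$, the process $B^T$ is a martingale with jumps $O(1/\ell)$ and a continuous bracket. By Assumption A(2) and $E_T|X-\bar X|\to0$, we have $\langle B^T\rangle_\xi\to\xi$ in $L^1$. Such martingales converge in law to a Brownian motion (Ethier and Kurtz 1986, Theorem 7.1.4). The same argument applies after weighting $P$ by a bounded positive continuous function of $(\theta,Y_0^T)$. Hence the limit $B$ is independent of $(\theta,Y_0)$.

The drift integrals are tight in the space of continuous paths, by uniform integrability. Let $(\theta,Y,B)$ be a limit point. Let $\beta^n_\theta$ be $\beta_\theta$ truncated to $[-n,n]$, with $\beta^n_\theta(0)=-n$. This function is bounded and continuous, and
\[
\lim_{T\to\infty}E\big|z_{\tau_\xi}-\beta^n_\theta(Y^T_\xi)\big|=\int|\beta_\theta-\beta^n_\theta|\,d\pi^* .
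\]
The right side tends to zero as $n\to\infty$. Therefore
\[
Y_\xi=Y_0-\int_0^\xi\beta_\theta(Y_{\xi'})\,d\xi'+B_\xi ,
\]
and $Y_\xi>0$ for almost every $\xi$.

Since $\beta_\theta$ is increasing, the distance between two such solutions driven by the same $B$ is nonincreasing. So $Y$ is the unique strong solution, started from its stationary law. By Brownian scaling, $h^{1/3}Y_{h^{-2/3}\xi}$ is the stationary solution of (\ref{eq:FS}). The same transformation of $Y^T$ is the process in the statement. \eop

\noindent{\bf Proof of Corollary \ref{co:uniform}.}

The function $b_T(x)=\ell s^{-2}(C_{\delta_0}(\ell x)-m)$ is nondecreasing. Suppose that $b_T(x_0)\ge\beta(x_0)+2\epsilon$ along a sequence. Then $b_T\ge\beta+\epsilon$ on a fixed interval to the right of $x_0$. This interval has positive mass under $\psi^2$, contradicting Proposition \ref{pr:policy}(a) and (b). The opposite inequality is excluded in the same way. Monotone functions that converge pointwise to a continuous function converge locally uniformly. Finally, $s^2/(m\ell)=(\delta_0/(R\kappa))^{1/3}$. \eop

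\noindent{\bf Proof of Corollary \ref{co:bequest}.}

For every $\eta>0$, we have $u_B(w)\le\eta w+C_\eta$. For any plan, the bequest term is therefore at most $C\eta\ell J_T+C_\eta$, with a new constant $C_\eta$ and with $C$ independent of $\eta$. For the plans of Lemma \ref{le:build}, it is bounded below uniformly in $T$, by (\ref{eq:mom}). Since $\eta$ is arbitrary, the value has the same expansion, and asymptotically optimal families still satisfy $J_T\to J^*$. The proofs of Propositions \ref{pr:policy} and \ref{pr:process} use optimality only through this limit. \eop

\noindent{\bf Proof of Corollary \ref{co:frontier}.}

Lemma \ref{le:limit} applies. Pass to a subsequence on which $\pi_T$ converges, $E_T[x]\to\alpha_1$ and $E_T[z^2]\to\alpha_2$. By Lemma \ref{le:airy} and lower semicontinuity,
\[
\alpha_2+\eta\alpha_1\ge a\eta^{2/3}\qquad\text{for every }\eta>0 .
\]
Hence $\alpha_1>0$. The choice $\eta^{1/3}=2a/(3\alpha_1)$ gives $\alpha_1^2\alpha_2\ge4a^3/27$, which is the claim.

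For constant $\delta$, the plans of Lemma \ref{le:build} have $\alpha_1^2\alpha_2=(\int x\psi_\epsilon^2)^2\int\psi_\epsilon'^2$. By (\ref{eq:virial}), this tends to $4a^3/27$ as $\psi_\epsilon\to\psi$. \eop

\renewcommand{\theequation}{B-\arabic{equation}}\setcounter{equation}{0}
\section*{Appendix B. Airy function}

The Airy function is the solution of $\Ai''(x)=x\,\Ai(x)$ that decays at $+\infty$. Its zeros are negative and simple. The largest zeros of $\Ai$ and $\Ai'$ are $-a=-2.3381\ldots$ and $-1.0188\ldots$, respectively.

The operator $-d^2/dx^2+x$ on $(0,\infty)$, with a Dirichlet condition at $0$, has compact resolvent. Its eigenfunctions are the functions $\Ai(x-\alpha)$ with $\Ai(-\alpha)=0$. Therefore
\begin{equation}\label{eq:ground}
\int_0^\infty(w'^2+xw^2)\,dx\ge a\int_0^\infty w^2dx,\qquad w\in H^1_0(0,\infty),
\end{equation}
with equality only for multiples of $\psi$. Applying (\ref{eq:ground}) to the dilations of $\psi$ gives $2\int\psi'^2=\int x\psi^2$.

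The function $\psi^2\beta'=\psi'^2-(x-a)\psi^2$ has derivative $-\psi^2$. It equals $1$ at zero and vanishes at infinity. Hence $\int\psi^2=1$, and
\begin{equation}\label{eq:virial}
\int_0^\infty\psi'^2dx=\frac a3,\qquad\int_0^\infty x\psi^2dx=\frac{2a}3,\qquad
\beta'(x)=\int_0^\infty\frac{\psi(x+t)^2}{\psi(x)^2}\,dt>0 .
\end{equation}
So $\psi$ is strictly log-concave. The last integrand then decreases strictly in $x$, and $\beta$ is strictly concave.

Finally, the scale function $\int\psi^{-2}$ of (\ref{eq:FS}) diverges at both $0$ and $\infty$. Equation (\ref{eq:FS}) thus has a strong solution that stays in $(0,\infty)$, with invariant density $\psi^2$.

\section*{References}
\begingroup\small\parindent0pt

Achdou, Y., J. Han, J.-M. Lasry, P.-L. Lions and B. Moll (2022). Income and wealth distribution in macroeconomics: a continuous-time approach. \emph{Review of Economic Studies} 89.

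Berry, R. and R. Gallager (2002). Communication over fading channels with delay constraints. \emph{IEEE Transactions on Information Theory} 48.

Bewley, T. (1977). The permanent income hypothesis: a theoretical formulation. \emph{Journal of Economic Theory} 16.

Bian, B. and H. Zheng (2018). Turnpike property and convergence rate for an investment and consumption model. arXiv:1808.04265.

Cai, J., M. Rosenbaum and P. Tankov (2017). Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Annals of Applied Probability} 27.

Carroll, C. (1997). Buffer-stock saving and the life cycle/permanent income hypothesis. \emph{Quarterly Journal of Economics} 112.

Carroll, C. and M. Kimball (1996). On the concavity of the consumption function. \emph{Econometrica} 64.

Deaton, A. (1991). Saving and liquidity constraints. \emph{Econometrica} 59.

Ethier, S. and T. Kurtz (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

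Ferrari, P. and H. Spohn (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. \emph{Annals of Probability} 33.

Grossman, S. and J.-L. Vila (1992). Optimal dynamic trading with leverage constraints. \emph{Journal of Financial and Quantitative Analysis} 27.

Guasoni, P., C. Kardaras, S. Robertson and H. Xing (2014). Abstract, classic, and explicit turnpikes. \emph{Finance and Stochastics} 18.

Ioffe, D., S. Shlosman and Y. Velenik (2015). An invariance principle to Ferrari--Spohn diffusions. \emph{Communications in Mathematical Physics} 336.

Kim, J. and R. Randhawa (2018). The value of dynamic pricing in large queueing systems. \emph{Operations Research} 66.

Kushner, H. (1984). \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press.

Lasry, J.-M. and P.-L. Lions (1989). Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. \emph{Mathematische Annalen} 283.

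Schechtman, J. (1976). An income fluctuation problem. \emph{Journal of Economic Theory} 12.

Tian, W. and Z. Zhu (2020). A portfolio choice problem under risk capacity constraint. arXiv:2005.13741.

Tian, W. and Z. Zhu (2022). Smoothness of the value function for optimal consumption model with consumption-wealth utility and borrowing constraint. arXiv:2210.01016.

Toda, A. A. (2021). Necessity of hyperbolic absolute risk aversion for the concavity of consumption functions. \emph{Journal of Mathematical Economics} 94.

Yaari, M. (1976). A law of large numbers in the theory of consumer's choice under uncertainty. \emph{Journal of Economic Theory} 12.

\endgroup
\end{document}
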